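# Long Steps in the Evolution towards the Maximum Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete replicator dynamics is an ascent method for quadratic forms with a symmetric non-negative matrix on the standard simplex, and thus for the maximum clique problem. Its steps can be lengthened by raising the fitnesses to a power. Call a finite sequence of exponents, fixed in advance, *safe* if for no such matrix and no starting point it ends below the initial objective value. Linearization would permit a mean exponent of $2k$ over $k$ steps. We show that the mean of a safe sequence is less than $10$. A single exponent of $20$ or more, wherever it is placed, can lead to a local solution worth an arbitrarily small fraction of the initial value. Varying the exponent does help, however. Safe constant exponents, which we determine exactly above $1$, stay below $2$, whereas there are safe sequences with mean arbitrarily close to $\varphi^3/2=2.118\ldots$, where $\varphi$ is the golden ratio. Alternating $\varphi$ with $\alpha>1$ gives convergence for all such matrices and starting points if and only if $\alpha<\varphi^2$. The proofs rest on an exact max-plus representation of the dynamics.

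**Key words:** standard quadratic programming; replicator dynamics; step size schedule; max-plus algebra; maximum clique

## 1. Introduction

Let $A$ be a symmetric $n\times n$ matrix with non-negative entries. Write $'$ for transposition, $e$ for the vector of ones, $e_i$ for the standard basis vectors, and $S^n=\{x\in\mathbb R^n_+:e'x=1\}$. We consider the problem

$$w(x)=x'Ax\to\max!\quad\text{subject to }x\in S^n. \tag{1.1}$$

For the adjacency matrix $A_{\mathcal G}$ of a graph, this is the Motzkin–Straus program [18]. Bomze [7] showed that for $\widehat A_{\mathcal G}=A_{\mathcal G}+\frac12I_n$ the local solutions are exactly the barycentres of the maximal cliques. His algorithm searches for them with the case $\alpha_t\equiv1$ of the iteration

$$x_i(t+1)=\frac{x_i(t)\,[Ax(t)]_i^{\alpha_t}}{\sum_jx_j(t)\,[Ax(t)]_j^{\alpha_t}}. \tag{1.2}$$

We always assume $\alpha_t>0$ and $w(x(0))>0$, so that (1.2) is well defined. With unit exponents the objective never decreases [19, 14, 5] and every trajectory converges [16]; see [7, Theorem 1]. Step 2 of the algorithm in [7] leaves room for a faster discretization of the replicator flow. In logarithmic coordinates $\alpha_t$ is just the step length, and we ask how large it may be.

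Several faster schemes have been studied. Over-relaxation by an exponent appears in [21], where a step is rejected if it lowers the objective. Exponential selection rules for the clique problem are treated in [20], and momentum in [13]. Large constant steps can make related dynamics chaotic [10], and exponential lower bounds for multiplicative weights in potential games are given in [3]. In convex optimization, on the other hand, much is gained by prescribing a few very long steps which lose ground only temporarily. The total length of $k$ gradient steps can then be of order $k^2$ for quadratics [23], and of order $k^{1.27}$ for smooth convex functions [2]; see also [12].

Accordingly, call $(\alpha_0,\dots,\alpha_{k-1})$ a *schedule*, and call it *safe* if

$$w(x(k))\ge w(x(0))\quad\text{for all }n,\ A\text{ and }x(0). \tag{1.3}$$

A safe schedule can replace one replicator step without any test of the objective. Let $\alpha^*$ be the supremum of the mean exponent $\frac1k\sum_t\alpha_t$ over all safe schedules of all lengths. With $\varphi=(1+\sqrt5)/2$, our main conclusion is

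$$2<\varphi^3/2\le\alpha^*<10. \tag{1.4}$$

Thus schedules surpass every safe constant exponent, but the unbounded gain of the convex case is impossible. We do not determine $\alpha^*$, and the upper bound does not concern exponents chosen in dependence on $A$ or $x(t)$.

Section 2 reduces (1.3) to a piecewise linear question. Section 3 contains the construction behind the upper bound. Section 4 gives the lower bound, a global convergence theorem, and the exact answer for constant schedules. Section 5 returns to graphs. An inequality for constant exponents is proved in the Appendix.

## 2. Max-Plus Approach to Selection on the Standard Simplex

It is convenient to drop the denominator in (1.2). If $y(0)$ is a positive multiple of $x(0)$ and

$$y_i(t+1)=y_i(t)\,[Ay(t)]_i^{\alpha_t}, \tag{2.1}$$

then $x(t)=y(t)/e'y(t)$.

A *max-plus system* consists of a compact metric space $\Omega$ of *states*, symmetric coefficients $c_{uv}\in\mathbb R\cup\{-\infty\}$, and real initial *levels* $\xi_v(0)$. Coefficients and levels are assumed upper semicontinuous, and every state must have at least one finite coefficient. The levels evolve by

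$$f_v(t)=\max_u\,[c_{uv}+\xi_u(t)],\qquad \xi_v(t+1)=\xi_v(t)+\alpha_tf_v(t). \tag{2.2}$$

We call $f_v$ the *fitness* of $v$, and a maximizing $u$ a *partner* of $v$ at time $t$. For $\nu>0$ put

$$H(t)=\max_v\xi_v(t),\qquad \Psi_\nu(t)=\max_{u,v}\,\bigl[c_{uv}+\nu\bigl(\xi_u(t)+\xi_v(t)-2H(t)\bigr)\bigr].$$

All these maxima are attained, and $\Psi_\nu$ is convex and non-increasing in $\nu$. Adding a constant to all initial levels does not change $\Psi_\nu(t)$. Adding a constant to all coefficients adds the same constant to $\Psi_\nu(t)$. We use these two normalizations freely. In examples, coefficients not mentioned equal $-\infty$.

**LEMMA 1.** *Given a finite max-plus system and $M>1$, put $a_{uv}=M^{c_{uv}}$ and $y_v(0)=M^{\xi_v(0)}$. For fixed $t$, the quantities $y_v(t)$, $[Ay(t)]_v$ and $w(x(t))$ equal $M^{\xi_v(t)}$, $M^{f_v(t)}$ and $M^{\Psi_1(t)}$, respectively, up to factors bounded away from $0$ and $\infty$ uniformly in $M$.*

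*Proof.* Use induction on $t$. A sum of $n$ non-negative terms lies between its largest term and $n$ times that term. □

Conversely, (2.1) is itself a max-plus system, without any passage to a limit. The idea of linearizing by entropy comes from work on graph homomorphism inequalities [15]; see also [6].

**LEMMA 2.** *Let $A$ and $y(0)$ have positive entries. For $p,q\in\Omega=S^n$ put*

$$\xi_p(t)=\sum_ip_i\log\frac{y_i(t)}{p_i},\qquad c_{pq}=\max_\pi\sum_{i,j}\pi_{ij}\log\frac{a_{ij}p_iq_j}{\pi_{ij}},$$

*where $\pi$ ranges over the probability distributions with marginals $p$ and $q$, and terms of zero weight are omitted. Then (2.2) holds, and*

$$\Psi_1(t)=\log w(x(t)),\qquad\Psi_{1/2}(t)=\log\rho(x(t)),$$

*where $\rho(x)$ is the spectral radius of $B=[\sqrt{x_i}\,a_{ij}\sqrt{x_j}]_{i,j}$.*

*Proof.* The function $c$ is finite and symmetric. It is upper semicontinuous, being the maximum of a continuous function of $\pi$ over the fibres of a continuous map on a compact set. We use Gibbs' inequality: for positive numbers $b_i$, the maximum of $\sum_ip_i\log(b_i/p_i)$ over probability vectors $p$ is $\log\sum_ib_i$. In particular $H=\log e'y$. Next,

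$$c_{pq}+\xi_q=\max_\pi\sum_{i,j}\pi_{ij}\log\frac{a_{ij}y_j}{\pi_{ij}/p_i}.$$

Maximizing over $q$ removes the constraint on the second marginal. Gibbs' inequality, applied in each row, gives $f_p=\sum_ip_i\log[Ay]_i$. Hence (2.1) implies (2.2). In the same way, $\max_{p,q}[c_{pq}+\xi_p+\xi_q]=\log y'Ay$, which is the formula for $\Psi_1$. Finally,

$$c_{pq}+\tfrac12(\xi_p+\xi_q)-H=\max_\pi\sum_{i,j}\pi_{ij}\log\frac{\sqrt{p_i}\,b_{ij}\sqrt{q_j}}{\pi_{ij}}\le\log\sum_{i,j}\sqrt{p_i}\,b_{ij}\sqrt{q_j}\le\log\rho.$$

Equality holds for $\pi_{ij}=u_ib_{ij}u_j/\rho$ and $p_i=q_i=u_i^2$, where $u$ is the unit Perron vector of $B$. □

The matrix $B$ is the one used in the proof of [7, Theorem 1]. Variational formulas of this kind for the Perron root are classical; compare [11].

**THEOREM 3.** *For a schedule of length $k$, the following assertions are equivalent:*

(a) *the schedule is safe;*

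(b) *$\Psi_1(k)\ge\Psi_1(0)$ for every finite max-plus system;*

(c) *$\Psi_1(k)\ge\Psi_1(0)$ for every max-plus system with at most $2^k+3$ states.*

*Proof.* (a) ⇒ (b) follows from Lemma 1 as $M\to\infty$, and (b) ⇒ (c) is trivial.

(c) ⇒ (a): If (1.3) fails, then by continuity it fails for positive $A$ and $x(0)$. Take the system of Lemma 2. Let $\Omega_k$ consist of one state attaining $H(k)$. For $t=k-1,\dots,0$, obtain $\Omega_t$ by adding to $\Omega_{t+1}$ one partner at time $t$ for each of its members. Restrict the system to $\Omega_0$ together with at most three states attaining $H(0)$ and $\Psi_1(0)$. By induction on $t$, the restricted levels are at most the original ones, with equality on $\Omega_t$ at time $t$. So $\Psi_1(0)$ and $H(k)$ are unchanged, while $\Psi_1(k)$ does not increase. This contradicts (c). □

## 3. Evolution towards an Inferior Solution

We now show that no choice of the other exponents can make up for one very long step.

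**THEOREM 4.** *Suppose a schedule of length $k$ contains an exponent of at least $20$, and continue it by $\alpha_t=1$ for $t\ge k$. For every $\varepsilon>0$ there are a symmetric non-negative $6\times6$ matrix $A$, a strict local solution $z$ of (1.1), and a non-empty open set of starting points in $S^6$ for which*

$$x(t)\to z\qquad\text{and}\qquad w(x(k))\le w(z)<\varepsilon\,w(x(0)).$$

In the construction, state 1 carries the initial objective value and state 2 is its inferior rival. A rare state 3 feeds on a declining state 4 and overshoots at the long step. It lifts 2 above 1, and then disappears before 4 can recover. States 5 and 6 arrange the timing.

*Proof.* **Step 1: choice of the long step.** For a time $t$, let $t^+$ be the first time after $t$ with $\alpha_{t+1}+\dots+\alpha_{t^+}\ge\frac54$. Start at an exponent of at least $20$, and replace $t$ by $t^+$ as long as $\alpha_{t^+}\ge16$. This ends at a time $t<k$ with $\alpha_{t^+}<16$, and one of the following cases holds:

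*Case* (A): $\alpha_t\ge20$.

*Case* (B): $\alpha_t\ge16$, and $t=r^+$ for some $r$ with $\alpha_r\ge16$.

Put

$$\alpha=\alpha_t,\quad\beta=\alpha_{t^+},\quad\sigma=\sum_{t<\tau<t^+}\alpha_\tau<\tfrac54,\quad s=\sigma+\beta,\quad\eta=\frac1{s-1}\le4,$$

and $\Lambda_\tau=\prod_{j<\tau}(1+\alpha_j)$. In Case (A) let $\theta=1$. In Case (B) we have $e^{-5/4}\le\Lambda_{r+1}/\Lambda_t\le1$, and we let

$$\theta=\frac1{\alpha_r-1}+1-\frac{\Lambda_{r+1}}{\Lambda_t}\in(0,\,0.79).$$

Finally define

$$b=\frac{\alpha-1-\eta}{1+\alpha\theta}>0,\qquad E=(\theta+\alpha)b,\qquad\zeta(\tau)=-b\,\frac{\Lambda_\tau}{\Lambda_t}.$$

Note that $\theta b<1$ and $\zeta(\tau+1)=(1+\alpha_\tau)\zeta(\tau)$. We claim that

$$E\ge\eta(s\sigma+\beta^2)+1+\eta. \tag{3.1}$$

The right side equals $\beta+2+\eta(2+\sigma(\sigma-1))$, which is at most $\beta+2+\frac73\eta$. On the left, $E\ge g(\alpha-1-\eta)$ with $g=1$ in Case (A) and $g=1.23$ in Case (B). Indeed, in the latter case $(\theta+\alpha)/(1+\alpha\theta)\ge16.79/13.64>1.23$. So it suffices to show

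$$g(\alpha-1)\ge\beta+2+3.6\,\eta.$$

Here the left side is at least $18.45$. For $\beta\le\frac54$ the right side is at most $17.65$. For $\frac54\le\beta\le16$ it is at most the convex function $\beta+2+3.6/(\beta-1)$, whose values at the endpoints are $17.65$ and $18.24$. This proves (3.1).

**Step 2: states 4 and 5.** We construct a system on $\{4,5\}$ with non-positive initial levels and with $c_{44}\le0=c_{55}\le c_{45}<1$, such that

$$f_4(\tau)\ge\zeta(\tau)\ \ (\tau\le t),\qquad f_4(t)=-b,\qquad\xi_4(t)=-\theta b,\qquad c_{45}+\xi_5(t+1)<0. \tag{3.2}$$

In Case (A), take all three coefficients equal to zero and $\xi_4=\xi_5=\zeta$.

In Case (B), put $d=b/(\alpha_r-1)$, $c_{45}=d$ and $c_{44}=d+\zeta(r+1)$. Then $d\le\theta b<1$, and $c_{44}<0$ because $\frac1{15}<e^{-5/4}$. Up to time $r+1$ we prescribe the trajectory by

$$\xi_5(\tau)=-\alpha_rd\,\frac{\Lambda_\tau}{\Lambda_{r+1}},\qquad f_4(\tau)=d+\xi_5(\tau)\ \ (\tau\le r),\qquad\xi_4(r)=\xi_5(r)-d.$$

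For $\tau\le r$ the prescribed $f_4(\tau)$ is positive, so $\xi_4$ increases while $\xi_5$ decreases. Therefore $d+\xi_4(\tau)\le\xi_5(\tau)$ and $c_{44}+\xi_4(\tau)<0$. Hence 5 is a partner of both states, and the prescription agrees with (2.2). It yields $\xi_4(r+1)=-d$ and $\xi_5(r+1)=-\alpha_rd$.

For $r<\tau\le t$, induction now gives

$$c_{44}+\xi_4(\tau)=\zeta(\tau),\qquad\xi_4(\tau)\le-d,\qquad d+\xi_5(\tau)\le-b.$$

Indeed, these relations hold at $r+1$, and they imply $f_4(\tau)=\zeta(\tau)$ and $f_5(\tau)\le0$. Since $\xi_4(t)=-b-c_{44}=-\theta b$, we obtain (3.2).

**Step 3: the whole system up to the long step.** Add states 1, 2, 3, 6 with

$$c_{11}=c_{22}=c_{36}=c_{66}=0,\qquad c_{23}=-\eta,\qquad c_{34}=1.$$

Up to time $t+1$, prescribe $\xi_1=\xi_2=0$ and $\xi_6=\zeta$, and keep $\xi_4,\xi_5$ from Step 2. Then $f_3=\max\{-\eta,\,1+\xi_4,\,\zeta\}$. Choose $\xi_3(0)$ so that $\xi_3(t)=-1-b$.

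As $f_3\ge\zeta$, the difference $\xi_3-\zeta$ is non-decreasing. Hence $1+\xi_3(\tau)\le\zeta(\tau)$ for $\tau\le t$. By (3.2), state 3 does not alter the fitness of 2, 4 or 6 at these times. So the prescription agrees with (2.2), and all initial levels are non-positive. Since $f_3(t)=1-\theta b$, the long step produces

$$\xi_3(t+1)=\eta,\qquad\xi_4(t+1)=-E,\qquad\xi_6(t+1)=-(1+\alpha)b\le-E.$$

**Step 4: after the long step.** For $\tau>t$ put $D(\tau)=\eta\bigl(s-\sum_{t<j<\tau}\alpha_j\bigr)$, and write $D_+=\max\{D,0\}$. Then

$$\sum_{\tau>t}\alpha_\tau D_+(\tau)\le\eta(s\sigma+\beta^2).$$

We claim that for all $\tau>t$,

$$\xi_1(\tau)=\xi_2(\tau)=0,\qquad1+\xi_3(\tau)=D(\tau),\qquad\xi_5(\tau)\le\xi_5(t+1),$$

$$\max\{\xi_4(\tau),\xi_6(\tau)\}\le-E+\sum_{t<j<\tau}\alpha_jD_+(j).$$

This holds at $t+1$ because $\eta s=1+\eta$. If it holds at $\tau$, then $\xi_3\le\eta$, and (3.1) gives $\xi_4,\xi_6\le-1-\eta$. Consequently $f_1=f_2=0$, $f_3=-\eta$ and $f_5<0$. Each of $f_4$ and $f_6$ is at most the larger of $D(\tau)$ and a negative number. This proves the claim at $\tau+1$.

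Fix $T\ge\max\{k,t^++2\}$. Then $D(T)<0$, so

$$f_v(T)<0\qquad\text{for }v=3,4,5,6. \tag{3.3}$$

**Step 5: breaking the tie between 1 and 2.** Levels and fitnesses are continuous, non-decreasing functions of the coefficients. Increase $c_{23}$ by so little that (3.3) persists. Now $f_2(t+1)>0$, and hence $\xi_2(T)>0$. Next lower $c_{22}$ to $-\delta$, with $\delta>0$ so small that (3.3) and $c_{22}+\xi_2(T)>0$ persist. As $f_1(T)=0$, we have

$$f_v(T)<c_{22}+\xi_2(T)\qquad\text{for all }v\ne2.$$

Apply Lemma 1. For large $M$,

$$[Ay(T)]_v<\tfrac12a_{22}\,y_2(T)\qquad\text{for all }v\ne2. \tag{3.4}$$

Because $[Ay]_2\ge a_{22}y_2$, a unit step at least halves all ratios $y_v/y_2$ with $v\neq2$, and so preserves (3.4). Thus the trajectory converges to $z=e_2$. By (3.4) we have $a_{v2}<a_{22}$ for $v\ne2$, so $z$ is a strict local solution.

Its value is $M^{-\delta}$, whereas $w(x(0))\ge x_1(0)^2\ge\frac1{36}$. For large $M$ this gives $w(z)<\varepsilon w(x(0))$. This inequality and (3.4) persist for nearby starting points. Finally, $w(x(k))\le w(z)$ because unit steps do not decrease $w$. □

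**COROLLARY 5.** *Every safe schedule has mean exponent at most $1+19\log4/\log20<10$.*

*Proof.* For $0<s\le1$ take

$$A=\begin{bmatrix}1-s&1+s\\1+s&1-s\end{bmatrix},\qquad x=\tfrac12[1+u,\,1-u]'.$$

Then $w(x)=1-su^2$, and the schedule maps $u$ to $P(s)u+O(u^2)$, where $P(s)=\prod_t(1-\alpha_ts)$. So safety requires

$$|P(s)|\le1\qquad\text{on }[0,1]. \tag{3.5}$$

The arcsine distribution $\mu$ on $[0,1]$ satisfies $\int\log|s-z|\,d\mu(s)=-\log4$ for $z\in[0,1]$. Using $1-\alpha s\ge1-s$ when $\alpha<1$, we obtain

$$\int\log|1-\alpha s|\,d\mu(s)\ge\log\max\{1,\alpha\}-\log4\qquad\text{for all }\alpha>0.$$

Hence (3.5) gives $\sum_t\log\max\{1,\alpha_t\}\le k\log4$. By Theorem 4 all exponents are below $20$. Concavity of the logarithm on $[1,20]$ then yields $\alpha_t\le1+19\log\max\{1,\alpha_t\}/\log20$, and we sum over $t$. □

Condition (3.5) alone is met by the shifted Chebyshev polynomial $P(s)=T_k(1-2s)$, whose schedule has mean $2k$. The obstruction in Theorem 4 is therefore not seen by this linear test.

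## 4. Schedules with Mean Exponent above Two

The positive results use a step of length $\varphi$ to prepare a longer one. For $\alpha>1$ put

$$q=\frac{\alpha\varphi+1}{\alpha+\varphi},\qquad\nu=\frac1{q(\alpha-1)}. \tag{4.1}$$

Then $1<q<\alpha$. The number $\nu$ decreases strictly in $\alpha$, and it equals $\frac12$ at $\alpha=\varphi^2$.

**LEMMA 6.** *Let $\alpha_0=\varphi$ and $\alpha_1=\alpha\in(1,\varphi^2)$. There is $\kappa>0$, depending only on $\alpha$, such that every max-plus system satisfies*

(a) $\Psi_\nu(2)\ge\Psi_\nu(0)$;

(b) $\Psi_{1/2}(2)-\Psi_{1/2}(0)\ge\kappa\,[\Psi_{1/2}(2)-\Psi_1(2)]$.

*Proof.* Normalize $H(0)=0$. Let $u$ be any state and $j$ a partner of $u$ at time $0$. Since $\xi_j(0)\le0$, we have $c_{uj}\ge f_u(0)$. Using $1+\varphi=\varphi^2$, we get

$$f_u(1)\ge c_{uj}+\xi_j(0)+\varphi[c_{uj}+\xi_u(0)]\ge\varphi^2f_u(0)+\varphi\,\xi_u(0)=\varphi\,\xi_u(1). \tag{4.2}$$

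Now let $v$ attain $H=H(2)$, let $u$ be a partner of $v$ at time $1$, and put $c=c_{uv}$. Then $\xi_v(1)=H-\alpha[c+\xi_u(1)]$, whence

$$f_u(1)\ge c+\xi_v(1)=H-(\alpha-1)c-\alpha\,\xi_u(1). \tag{4.3}$$

Insert $\alpha-q$ times (4.2) and $q$ times (4.3) into $\xi_u(2)=\xi_u(1)+\alpha f_u(1)$. The terms in $\xi_u(1)$ cancel by (4.1), leaving $\xi_u(2)\ge qH-c/\nu$. The pair $(u,v)$ therefore shows that

$$\Psi_\nu(2)\ge\nu(q-1)H. \tag{4.4}$$

Next observe that for any pair of states with coefficient $c$, the sum $\Sigma$ of their levels satisfies

$$\Sigma(t+1)\ge\Sigma(t)+\alpha_t[2c+\Sigma(t)]. \tag{4.5}$$

In particular, $\Sigma$ never decreases once $2c+\Sigma\ge0$.

(a) Normalize $\Psi_\nu(0)=0$. If $H\ge0$, apply (4.4). Otherwise take a pair with $c+\nu\Sigma(0)=0$. As $\Sigma(0)\le0$ and $\nu>\frac12$, it has $2c+\Sigma(0)\ge0$. Thus $\Psi_\nu(2)\ge-2\nu H>0$.

(b) Normalize $\Psi_{1/2}(0)=0$. By (4.5), $\Psi_{1/2}(2)\ge-H$. Together with (4.4), this gives

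$$\Psi_\nu(2)+\nu(q-1)\Psi_{1/2}(2)\ge0.$$

Put $\bar\nu=\min\{\nu,1\}$. Monotonicity and convexity in the index imply

$$\Psi_\nu\le\Psi_{1/2}-(2\bar\nu-1)(\Psi_{1/2}-\Psi_1).$$

So (b) holds with $\kappa=(2\bar\nu-1)/(1+\nu(q-1))$. □

**THEOREM 7.** *Let $2\le\alpha<\varphi^2$, and let $\ell$ be an integer with $2^\ell(2-1/\nu)\ge1$. For every $m$, the schedule consisting of $m$ repetitions of $(\varphi,\alpha)$ followed by $\ell$ unit exponents is safe. Consequently $\alpha^*\ge\varphi^3/2$.*

*Proof.* We verify Theorem 3(b). Normalize $\Psi_1(0)=0$. Here $\frac12<\nu<1$, so $\Psi_\nu(0)\ge0$, and Lemma 6(a) yields $\Psi_\nu(2m)\ge0$.

Consider a unit step at time $t$, normalized by $H(t)=0$. Then $H(t+1)=\Psi_1(t)$. Both members of a pair attaining $\Psi_1(t)$ reach the level $H(t+1)$, and their coefficient is at least $\Psi_1(t)$. So unit steps do not decrease $\Psi_1$, and we are done as soon as $\Psi_1\ge0$.

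Suppose instead that $\Psi_1(t)<0\le\Psi_\mu(t)$ for some $\mu\in(\frac12,1)$. Some pair has $\Sigma(t)\ge-c/\mu$, and (4.5) gives $\Sigma(t+1)\ge-c(2/\mu-2)$. Since $H(t+1)<0$, it follows that $\Psi_{\tilde\mu}(t+1)\ge0$, where $\tilde\mu>0$ is defined by

$$2-1/\tilde\mu=2\,(2-1/\mu).$$

Starting from $\mu=\nu$, the index becomes at least $1$ within $\ell$ steps. At that point $\Psi_1\ge0$.

For the last assertion, let $m\to\infty$ and then $\alpha\to\varphi^2$, and use $\varphi+\varphi^2=\varphi^3$. □

Together with Corollary 5, this proves (1.4). For example, $26$ repetitions of $(\varphi,\frac52)$ followed by three unit steps form a safe schedule with mean above $2$. If one iterates to the limit, the unit steps are not needed.

**THEOREM 8.** *Let $\alpha>1$, and use the exponents $\varphi,\alpha,\varphi,\alpha,\dots$ in (1.2). The trajectory converges for every symmetric non-negative $A$ and every $x(0)$ with $w(x(0))>0$ if and only if $\alpha<\varphi^2$. In that case the limit $z$ is stationary, and*

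$$w(z)\ge\rho(x(0))\ge w(x(0)).$$

*Proof.* For the adjacency matrix of a single edge, a step multiplies $\log(x_1/x_2)$ by $1-\alpha_t$. If $\alpha\ge\varphi^2$, then $(\varphi-1)(\alpha-1)\ge1$. Unless this logarithm is zero initially, it alternates in sign and stays away from zero. So convergence fails.

Now let $\alpha<\varphi^2$. Put $p_i=\sqrt{x_i}$ and

$$V=\sum_ix_i([Ax]_i-w)^2=p'B^2p-w^2.$$

Then $w=p'Bp\le\rho$ and $V\le\rho^2-w^2\le2\rho^2\log(\rho/w)$. Let an index $m$ denote evaluation at $x(2m)$. Lemmas 2 and 6(b) give

$$\log\rho_{m+1}-\log\rho_m\ge\kappa\log(\rho_{m+1}/w_{m+1}),$$

first for positive data and then, by continuity, in general. Hence $\rho_m$ increases to a finite limit $\rho^*$, and $w_m\to\rho^*$. Write $\delta_m=\log(\rho^*/\rho_m)$, and let $C$ denote constants independent of $m$. We have shown that

$$V_{m+1}\le C(\delta_m-\delta_{m+1}). \tag{4.6}$$

The rest follows the finite-length argument of [1, 4]. Regard $w$ as a polynomial in $p$ on the unit sphere. Its gradient along the sphere has norm $4\sqrt V$. By the Łojasiewicz gradient inequality [17] and compactness, there is $\vartheta\in(0,1)$ such that $|w-\rho^*|^\vartheta\le C\sqrt V$ whenever $w$ is close to $\rho^*$. Since $\delta_m\le\log(\rho^*/w_m)$, we get $\delta_m^\vartheta\le C\sqrt{V_m}$ for large $m$.

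Put $\Delta_m=\delta_m^{1-\vartheta}-\delta_{m+1}^{1-\vartheta}$. By concavity, $\delta_m-\delta_{m+1}\le\delta_m^\vartheta\Delta_m/(1-\vartheta)$. So (4.6) implies $V_{m+1}\le C\sqrt{V_m}\,\Delta_m$, and thus

$$\sqrt{V_{m+1}}\le\tfrac12\sqrt{V_m}+C\Delta_m.$$

Summation shows that $\sum_m\sqrt{V_m}<\infty$.

A step with exponent $\beta\in\{\varphi,\alpha\}$ multiplies $p_i$ by $([Ax]_i/N)^{\beta/2}$, where $N^\beta=\sum_ix_i[Ax]_i^\beta$. While $w$ is bounded away from zero, we have $0\le N-w\le C\sqrt V$. Also $|s^{\beta/2}-1|\le C|s-1|$ for bounded $s\ge0$. The step therefore moves $p$ by at most $C\sqrt V$. Since the gradient is Lipschitz, the two steps from time $2m$ together move $p$ by at most $C\sqrt{V_m}$ for large $m$. The trajectory thus has finite length. Its limit has $V=0$, so it is stationary, and its value is $\rho^*\ge\rho(x(0))$. □

The single edge also shows that no constant exponent $\alpha\ge2$ ensures convergence. Safety of constant schedules is settled by the next result.

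**THEOREM 9.** *For $\alpha>1$, the schedule $(\alpha,\dots,\alpha)$ of length $k\geq1$ is safe if and only if*

$$(\alpha-1)^{-k}+(\alpha+1)^{-k}\ge2. \tag{4.7}$$

*Proof.* Sufficiency follows from Theorem 3 and Lemma 11 in the Appendix. Suppose that (4.7) fails. With $\gamma=\alpha-1$ and $\lambda=\alpha+1$, this means $\gamma^k+\lambda^k<2\gamma^k\lambda^k$.

Take three states with $c_{12}=0$, $c_{33}=-d$ and $\xi(0)=[1,-1,1]'$. Then

$$\xi_1(t)=-\xi_2(t)=(-\gamma)^t,\qquad\xi_3(t)=d-\lambda^t(d-1).$$

We have $\xi_3(k)<\gamma^k$ for $d=2\gamma^k$, and hence also for some $d<2\gamma^k$. For such $d$,

$$\Psi_1(k)=\max\{-2\gamma^k,\ -d+2(\xi_3(k)-\gamma^k)\}<-d\le\Psi_1(0).$$

By Theorem 3 the schedule is not safe. □

The largest safe constant exponent is thus $\varphi$ for one step and $\sqrt3$ for two steps. It tends to $2$ from below as $k\to\infty$.

## 5. Consequences for the Maximum Clique Problem

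One might hope that the matrices $\widehat A_{\mathcal G}$ and the starting point $\frac1ne$ used in [7] tolerate more schedules than general data do. They do not.

**THEOREM 10.** *For every schedule, the infimum of $w(x(k))/w(x(0))$ is unchanged if one admits only $A=\widehat A_{\mathcal G}$ and $x(0)=\frac1ne$, with $\mathcal G$ ranging over all graphs. In particular, the same schedules are safe, and the infimum is zero if some exponent is at least $20$.*

*Proof.* By scaling and continuity, it suffices to approximate the ratio for a matrix with entries in $(0,1)$ and a positive rational starting point. Splitting each index into a suitable number of identical copies does not change the objective values along the trajectory. So we may assume that $x(0)$ is the barycentre.

Replace each index by a class of $N$ vertices. Join distinct classes $i,j$ by a regular bipartite graph of degree $\lfloor a_{ij}N\rfloor$. Inside class $i$, place a regular graph of degree $2\lfloor a_{ii}(N-1)/2\rfloor$. Circulant graphs serve for both purposes. The trajectory for $\widehat A_{\mathcal G}$ from the barycentre stays constant on classes. The class masses follow (1.2) for a matrix that differs from $A$ by $O(1/N)$. Let $N\to\infty$. The last assertion follows from Theorem 4. □

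For graphs, this concerns the objective at the end of the schedule. We make no claim about the size of the clique found afterwards.

The exponents of Theorem 8 do shorten the final approach to a clique. Let $\sigma$ be a maximal clique of size $m\ge2$, with barycentre $b_\sigma$, and put $r=1-1/(2m-1)$. For $A=\widehat A_{\mathcal G}$, the Jacobian at $b_\sigma$ of a step with exponent $\beta$ is block triangular. It acts as the scalar $1-\beta/(2m-1)$ along the face of $\sigma$. Its other eigenvalues are

$$\bigl([Ab_\sigma]_i/w(b_\sigma)\bigr)^\beta\le r^\beta,\qquad i\notin\sigma.$$

For $1\le\beta\le3$, all eigenvalues lie in $[0,r^\beta]$. Hence two unit steps have linear convergence factor $r^2$, while the pair $(\varphi,\alpha)$ has factor at most $r^{\varphi+\alpha}$, for the same two matrix–vector products.

Finally, for $A=A_{\mathcal G}\neq O$ and $x(0)=\frac1ne$, Theorem 8 guarantees a limit value of at least $\lambda_{\max}(A_{\mathcal G})/n$. The alternating iteration therefore always reaches a point that certifies Wilf's lower bound $n/(n-\lambda_{\max})$ for the clique number [22]. Other modifications of the replicator heuristic for cliques are discussed in [8, 9].

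## Appendix: Lemma 11

*If $\alpha_t\equiv\alpha>1$ and (4.7) holds for some $k\geq1$, then every max-plus system satisfies $\Psi_1(k)\ge\Psi_1(0)$.*

*Proof.* Put $\gamma=\alpha-1$ and $\lambda=\alpha+1$. Condition (4.7) forces $\gamma<1$. Define $z_t$ by

$$H(t+1)=\lambda H(t)+\alpha z_t.$$

Equivalently,

$$z_t=\max_v\bigl[(\xi_v(t)-H(t))/\alpha+f_v(t)-H(t)\bigr].$$

Thus $z_t\ge\Psi_1(t)$, and $z_t$ behaves like $\Psi_1(t)$ under our normalizations.

We first show that $z_t$ is non-decreasing. Normalize $H(t)=H(t+1)=0$, so that $z_t=0$. Let $v$ attain $H(t+1)$, and let $u$ be a partner of $v$ at time $t$. Put $F=f_v(t)$. Then $\xi_v(t)=-\alpha F$, so $F\ge0$. Also $c_{uv}=F-\xi_u(t)$. Therefore

$$\xi_u(t+2)\ge\xi_u(t)+\alpha(c_{uv}-\alpha F)+\alpha c_{uv}=\alpha(2-\alpha)F+(1-2\alpha)\xi_u(t)\ge0,$$

which gives $z_{t+1}\ge0$.

Let $K\le k$ be the least positive integer satisfying (4.7). It suffices to prove $\Psi_1(K)\ge z_0$ for every system, because then $\Psi_1(k)\ge z_{k-K}\ge z_0\ge\Psi_1(0)$. Normalize $H(0)=H(K)=0$. Since $z_t$ is non-decreasing, we have $z_0\le0$. So it is enough to show $\Psi_1(K)\ge0$.

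Choose $v_K$ attaining $H(K)$. Going backwards, let $v_t$ be a partner of $v_{t+1}$ at time $t$. Put

$$a_t=\xi_{v_t}(t),\qquad m_t=a_t+f_{v_t}(t),$$

$$L_h(a,m)=(2-\gamma^{-h}-\lambda^{-h})\,m-2(1-\lambda^{-h})\,a.$$

We prove by induction on $t$ that

$$L_{K-t}(a_t,m_t)\ge0\qquad(0\le t<K). \tag{A.1}$$

For $t=0$, both coefficients of $L_K$ are non-positive, while $a_0\le0$ and $m_0\le\Psi_1(0)\le z_0\le0$.

Assume (A.1) at $t$. Write $h=K-t$, $u=v_t$, $v=v_{t+1}$ and $c=c_{uv}$. Define $R$ and $U$ by

$$c+\xi_v(t+1)=R\lambda^{1-h}+U\gamma^{1-h},\qquad c+\xi_u(t+1)=R\lambda^{1-h}-U\gamma^{1-h}.$$

From time $t+1$ on, the pair $(c+\xi_u,\,c+\xi_v)$ dominates the iterates of the monotone linear map $(X,Y)\mapsto(X+\alpha Y,\,Y+\alpha X)$. This map multiplies the sum by $\lambda$ and the difference by $-\gamma$. So at time $K$ one member of the pair is at least $R+U$. As $H(K)=0$,

$$(c-2U)+(c-2R)\ge0. \tag{A.2}$$

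For $j\ge0$ put

$$a^{(j)}=-c+R\lambda^{-j}+U\gamma^{-j},\qquad m^{(j)}=-c+2R\lambda^{-j}.$$

Expansion gives

$$(\gamma\lambda)^jL_j(a^{(j)},m^{(j)})=(\lambda^j-1)(c-2U)+(1-\gamma^j)(c-2R). \tag{A.3}$$

Eliminating $\xi_v(t)$ from

$$\xi_v(t+1)=\xi_v(t)+\alpha(c+a_t),\qquad\xi_u(t+1)\ge a_t+\alpha(c+\xi_v(t))$$

yields $a_t\ge a^{(h)}$. Moreover, $\alpha m_t-\gamma a_t=\xi_u(t+1)=\alpha m^{(h)}-\gamma a^{(h)}$. Hence

$$L_h(a_t,m_t)=L_h(a^{(h)},m^{(h)})+(a_t-a^{(h)})\,L_h(1,\gamma/\alpha).$$

The last factor is negative, because $2-\gamma^{-h}-\lambda^{-h}<1-\lambda^{-h}$. So $L_h(a^{(h)},m^{(h)})\ge0$. By (A.3), this says

$$(c-2U)+\omega_h(c-2R)\ge0,\qquad\text{where }\omega_j=\frac{1-\gamma^j}{\lambda^j-1}. \tag{A.4}$$

Since $(1-\gamma^j)/j$ decreases and $(\lambda^j-1)/j$ increases, the $\omega_j$ decrease. Also $\omega_1=(2-\alpha)/\alpha<1$.

If $h\ge2$, then $\omega_h\le\omega_{h-1}<1$. Interpolating between (A.2) and (A.4), and using (A.3), we get $L_{h-1}(a^{(h-1)},m^{(h-1)})\ge0$. Now $a_{t+1}=a^{(h-1)}$, and

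$$m_{t+1}\ge c+\xi_u(t+1)+\xi_v(t+1)=m^{(h-1)}.$$

The coefficient of $m$ in $L_{h-1}$ is positive by minimality of $K$. This proves (A.1) at $t+1$.

If $h=1$, then $\xi_v(K)=0$, so (A.2) is an equality. Then (A.4) gives $2R-c\ge0$. Therefore

$$\Psi_1(K)\ge c+\xi_u(K)+\xi_v(K)=2R-c\ge0.\qquad\square$$
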